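# A Penalty Proof of Levinson's Duality Theorem for Continuous Linear Programs

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Levinson [2], extending a theorem of Tyndall [1], proved that a class of continuous linear programs have extremal primal and dual solutions of equal value. A short proof of his theorem is given here. Both solutions, and the equality of their values, are obtained at once from a single penalized problem.

Inequalities between matrices or vectors are read entry by entry, and a scalar on one side is compared with every entry on the other. A prime denotes the transpose, $|M|$ is the sum of the absolute values of the entries of $M$, and $x^+$ is the vector with entries $\max(x_i,0)$. The inner product and norm of vector functions in $L^2(0,T)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

The data are two $n\times m$ matrices $B(t)\geqslant0$ and $K(t,s)$, an $n$-vector $\gamma(t)$, and an $m$-vector $\alpha(t)$, defined for $0\leqslant t,s\leqslant T$. They are assumed throughout to be bounded and measurable, with $K$ also measurable in each variable separately. This covers the continuous and piecewise continuous data of [2]. Fix $c>0$ with $|\alpha|,|\gamma|,|K|\leqslant c$, and put

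$$(Vz)(t)=\int_0^tK(t,s)\,z(s)\,ds,\qquad (V^*w)(t)=\int_t^TK'(s,t)\,w(s)\,ds .$$

The Primal Problem is to maximize $\langle\alpha,z\rangle$ subject to

$$z(t)\geqslant0,\qquad B(t)z(t)\leqslant\gamma(t)+(Vz)(t).\tag{1.1}$$

The Dual Problem is to minimize $\langle\gamma,w\rangle$ subject to

$$w(t)\geqslant0,\qquad B'(t)w(t)\geqslant\alpha(t)+(V^*w)(t).\tag{1.2}$$

As in [2], a function is *feasible* if it is bounded and measurable and satisfies its constraints at every $t\in[0,T]$. It is *extremal* if it is feasible and attains the optimum.

**THEOREM 1.** *Suppose that*

$$\gamma(t)\geqslant0,\qquad K(t,s)\geqslant0,\tag{1.3}$$

*and that for some $\delta>0$ and all $t$,*

$$\text{no column of }B(t)\text{ vanishes, and every nonzero entry }b_{ij}(t)\text{ is at least }\delta.\tag{1.4}$$

*Then there exist an extremal $\tilde z$ for the Primal Problem and an extremal $\tilde w$ for the Dual Problem, and*

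$$\langle\alpha,\tilde z\rangle=\langle\gamma,\tilde w\rangle .\tag{1.5}$$

*A feasible $z$ and a feasible $w$ are both extremal if and only if $\langle\alpha,z\rangle=\langle\gamma,w\rangle$.*

Conditions (1.3) and (1.4) are (1.6)–(1.8) of [2]. Thus Theorem 1 contains the duality theorem of that paper, its Theorem 3, as well as its Theorem 2. The continuity assumed there is not needed.

The remaining theorem of [2] concerns the Primal Problem alone and allows $\gamma$ and $K$ to change sign. It plays no part in the proof of Theorem 1 and is included for completeness.

**THEOREM 2.** *Suppose that some $z$ is feasible for (1.1), and that $\lambda'(t)B(t)\geqslant b$ for a constant $b>0$ and vectors $\lambda(t)\geqslant0$ with $|\lambda(t)|\leqslant1$. Then the Primal Problem has an extremal.*

In [2] the two extremals are first constructed separately. Equality is then reached by discretizing time, applying finite-dimensional duality, repeating the estimates for the discrete problems, and showing that the values of two perturbed problems are continuous in the perturbation. Wu [6] follows this plan for piecewise continuous data. Other duality theorems are due to Grinold [3], who already allows measurable data, and to Schechter [4]. Shapiro [5] approaches the problem through conjugate duality and the optimal value function. (These last three works are cited for their scope; their proofs have not been compared in detail with this one.) What is offered here as new is the proof, not the statement. It consists of one minimization, one lemma of estimates, and one weak limit. It uses no discretization, no value function, and no duality, separation, or minimax theorem.

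The quadratic penalty goes back to Courant [7], and the term $\epsilon\|z\|^2/2$ added to it below is Tikhonov's regularization. The closest work in method is that of Korman, McCann, and Seis [8]. They prove a duality theorem for capacity constrained transport by a quadratic penalty, taking the rescaled violation of the constraints as the dual variable, and they obtain in this way an optimizing sequence for the dual. The additional point here is Lemma 3.1: under (1.3) and (1.4) the rescaled violation is bounded independently of the penalty, so that it has a weak limit which is a dual extremal. The use of Gronwall's lemma, the form of the bounds, and the correction of weak limits on a null set come from [2].

## 2. PENALIZED PROBLEM

Put $A=B-V$. This is a bounded operator between $L^2$ spaces, and by Fubini's theorem its adjoint is $A^*=B'-V^*$. The constraints read $z\geqslant0$, $Az\leqslant\gamma$ and $w\geqslant0$, $A^*w\geqslant\alpha$. For any feasible $z$ and $w$, therefore,

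$$\langle\alpha,z\rangle\leqslant\langle A^*w,z\rangle=\langle w,Az\rangle\leqslant\langle\gamma,w\rangle .\tag{2.1}$$

The task is to find a feasible pair for which this inequality is reversed.

**LEMMA 2.1.** *For each $\epsilon>0$ there exist $z\geqslant0$ and $w\geqslant0$ in $L^2$ such that, for almost all $t$,*

$$Az\leqslant\gamma+\epsilon w,\quad\text{with equality in row }i\text{ if }w_i(t)>0,\tag{2.2}$$

$$A^*w\geqslant\alpha-\epsilon z,\quad\text{with equality in row }j\text{ if }z_j(t)>0.\tag{2.3}$$

**PROOF.** On the closed convex cone $z\geqslant0$ of $L^2$ consider

$$F(z)=\frac1{2\epsilon}\|(Az-\gamma)^+\|^2+\frac\epsilon2\|z\|^2-\langle\alpha,z\rangle .$$

This function is continuous and bounded below. Its first and last terms are convex, so the parallelogram law gives

$$\frac\epsilon8\|x-y\|^2\leqslant\frac{F(x)+F(y)}2-F\Big(\frac{x+y}2\Big).$$

A minimizing sequence is therefore a Cauchy sequence, and $F$ has a minimizer $z$. Define

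$$w=\frac1\epsilon(Az-\gamma)^+ .$$

Then (2.2) holds. The scalar function $\frac12(r^+)^2$ has the Lipschitz derivative $r^+$, so $F$ is differentiable, and its gradient at $z$ is

$$g=A^*w+\epsilon z-\alpha .$$

By minimality, $\langle g,h\rangle\geqslant0$ whenever $z+h\geqslant0$. The choice $h=(-g)^+$ gives $g\geqslant0$. The choice $h=-z$ then gives $g_jz_j=0$ almost everywhere for each $j$. This is (2.3). ∎

## 3. UNIFORM BOUNDS

**GRONWALL'S LEMMA.** *Let $f\geqslant0$ be integrable on $[0,T]$ and let $p,q>0$. If $f(t)\leqslant p+q\int_0^tf$ almost everywhere, then $f\leqslant pe^{qT}$ almost everywhere. The same is true with $\int_t^T$ in place of $\int_0^t$.*

**PROOF.** The function $G(t)=p+q\int_0^tf$ is absolutely continuous and $dG/dt\leqslant qG$. So $e^{-qt}G(t)$ is nonincreasing, and $f\leqslant G\leqslant pe^{qT}$. For the second form replace $t$ by $T-t$. ∎

**LEMMA 3.1.** *Assume (1.3) and (1.4), and let $0<\epsilon\leqslant1$. Then the functions of Lemma 2.1 satisfy, almost everywhere,*

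$$w\leqslant R=\frac c\delta\,e^{cT/\delta},\qquad z\leqslant S=\frac{c+R}\delta\,e^{cT/\delta}.\tag{3.1}$$

**PROOF.** Let $u(t)=\max_jz_j(t)$ and $v(t)=\max_iw_i(t)$. Both are integrable. Fix a $t$ at which $z,w\geqslant0$ and (2.2), (2.3) hold.

Suppose that $w_i(t)>0$. Row $i$ of (2.2) is then an equality, and by (1.3)

$$(Bz)_i=\gamma_i+(Vz)_i+\epsilon w_i>0 .$$

So there is a $j$ with $b_{ij}(t)>0$ and $z_j(t)>0$. For this $j$, (1.4) gives $b_{ij}(t)\geqslant\delta$, and row $j$ of (2.3) is an equality. Consequently

$$\delta w_i\leqslant(B'w)_j=\alpha_j+(V^*w)_j-\epsilon z_j\leqslant c+c\int_t^Tv(s)\,ds .$$

The resulting bound on $\delta w_i$ is trivially true if $w_i(t)=0$. Thus $\delta v(t)\leqslant c+c\int_t^Tv$, and Gronwall's lemma gives $v\leqslant R$.

Next, given $j$, use (1.4) to choose $i$ with $b_{ij}(t)\geqslant\delta$. By (2.2), for almost all $t$,

$$\delta z_j\leqslant(Bz)_i\leqslant\gamma_i+\epsilon w_i+(Vz)_i\leqslant c+R+c\int_0^tu(s)\,ds .$$

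Thus $\delta u(t)\leqslant c+R+c\int_0^tu$, and Gronwall's lemma gives $u\leqslant S$. ∎

## 4. PROOF OF THEOREM 1

Write $z_\epsilon,w_\epsilon$ for the functions of Lemma 2.1. Take the inner product of (2.2) with $w_\epsilon$ and of (2.3) with $z_\epsilon$. Both become equalities, and their left sides agree. Hence

$$\langle\alpha,z_\epsilon\rangle-\langle\gamma,w_\epsilon\rangle=\epsilon\|z_\epsilon\|^2+\epsilon\|w_\epsilon\|^2\geqslant0 .\tag{4.1}$$

By (3.1) and the weak sequential compactness of balls in $L^2$, there is a sequence $\epsilon\to0$ along which $z_\epsilon\to\tilde z$ and $w_\epsilon\to\tilde w$ weakly. Also $\epsilon z_\epsilon$ and $\epsilon w_\epsilon$ tend to zero in norm. Bounded linear operators preserve weak convergence. Inequalities valid almost everywhere pass to weak limits, as is seen by integrating each row over an arbitrary measurable set. So (2.2), (2.3), and (3.1) give

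$$0\leqslant\tilde z\leqslant S,\qquad0\leqslant\tilde w\leqslant R,\qquad A\tilde z\leqslant\gamma,\qquad A^*\tilde w\geqslant\alpha\tag{4.2}$$

outside a null set $E$, while (4.1) gives

$$\langle\alpha,\tilde z\rangle\geqslant\langle\gamma,\tilde w\rangle .\tag{4.3}$$

On $E$ redefine $\tilde z$ to be zero and every entry of $\tilde w$ to be $(c+cTR)/\delta$. No integral is changed, and at each point of $E$, by (1.3) and (1.4),

$$B\tilde z=0\leqslant\gamma+V\tilde z,\qquad B'\tilde w\geqslant c+cTR\geqslant\alpha+V^*\tilde w .$$

Now $\tilde z$ and $\tilde w$ are bounded and satisfy their constraints at every $t$, so they are feasible.

For any feasible $z$ and $w$, (2.1) and (4.3) yield

$$\langle\alpha,z\rangle\leqslant\langle\gamma,\tilde w\rangle\leqslant\langle\alpha,\tilde z\rangle\leqslant\langle\gamma,w\rangle .\tag{4.4}$$

Taking $z=\tilde z$ proves (1.5), and (4.4) then shows that $\tilde z$ and $\tilde w$ are extremal. Finally, the two ends of (4.4) are equal exactly when $z$ and $w$ both attain the common optimal value. ∎

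## 5. PROOF OF THEOREM 2

The argument is essentially that of [2]. Multiplying the second inequality of (1.1) by $\lambda'(t)$ gives $b|z(t)|\leqslant c+c\int_0^t|z|$. By Gronwall's lemma all feasible $z$ have a common essential bound, so some maximizing sequence $z^{(k)}$ converges weakly to a limit $\tilde z$. This limit attains the supremum and, as in Section 4, obeys the same bound and (1.1) outside a null set $E$. For each fixed $t$, weak convergence gives

$$\gamma(t)+(V\tilde z)(t)=\lim_{k\to\infty}\big[\gamma(t)+(Vz^{(k)})(t)\big]\geqslant0,$$

since the bracket is at least $B(t)z^{(k)}(t)\geqslant0$. Setting $\tilde z=0$ on $E$ therefore makes it feasible, and hence extremal. ∎
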